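# COUNTING EQUILIBRIA IN GAMES OF STRATEGIC COMPLEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many pure-strategy Nash equilibria can a game with strategic complementarities and strict preferences have? Suppose that $n$ players choose from chains of sizes $K_1\ge\dots\ge K_n$, and put $K_i=1$ for $i>n$. I show that the maximum is the number of strategy profiles divided by $K_1K_3K_5$, up to a factor that depends only on $n$. I also determine the order of the maximum when the strategy spaces are multidimensional grids with a common side length.

*JEL Classification.* C62, C63, C72.

## 1. Introduction

This paper determines, up to a constant factor, how long the list of pure-strategy equilibria of a game with strategic complementarities (GSC) and strict preferences can be.

The equilibria of a GSC form a non-empty complete lattice (Topkis, 1979; Vives, 1990; Zhou, 1994), and Echenique (2007) gives an algorithm that lists them. The length of the list matters twice in his paper. To test the algorithm he needs games with many equilibria, and he finds them by trial and error. And for two players with strict preferences and one-dimensional strategies, his bound on the running time rests on an argument showing that there are at most $\min\{K_1,K_2\}$ equilibria, where $K_i$ is the number of strategies of player $i$. I ask what becomes of $\min\{K_1,K_2\}$ with more players or more dimensions. Some assumption like strictness is needed, since indifferent players make every profile an equilibrium.

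There are three main results. All assume strict preferences.

1. Let strategies be one-dimensional, with $K_1\ge\dots\ge K_n$ and $K_i=1$ for $i>n$. The largest possible number of equilibria lies between $Q/n^6$ and $12Q$, where
$$Q=\frac{K_1K_2\cdots K_n}{K_1K_3K_5}.$$
With $K$ strategies each, and $n=2,3,4,5,6,7,\dots$ players, the orders are therefore $K,\ K,\ K^2,\ K^2,\ K^3,\ K^4,\dots$

2. Let player $i$ choose from $\{1,\dots,K\}^{d_i}$, with $D=\sum_i d_i$ and $d=\max_i d_i\ge2$. The maximum is exactly $K^{D-d}$ if $D\le 2d$. It is of order $K^{D-d-1}$ if $D>2d$.

3. In fixed dimension, the number of best-response queries needed to find all equilibria is at most this maximum times a polylogarithmic factor. For $n\ge5$ players with $K$ one-dimensional strategies each, $O(K^{n-3}\log^{n+1}K)$ queries suffice and $\Omega(K^{n-3})$ are necessary. This result concerns queries only, and not running time.

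Without complementarities, the maximal generic number of pure equilibria is $K_2\cdots K_n$ (McLennan, 1997). So complementarities divide the maximum by roughly $K_3K_5$. The corresponding question for mixed equilibria has a literature of its own; see von Stengel (1999) and Ickstadt, Theobald, and von Stengel (2026). Work on the equilibrium sets of GSC has mostly concerned their order structure, which is special when there are few players (Vives, 1990; Echenique, 2003). Recent computational work has mostly concerned finding one equilibrium (Etessami, Papadimitriou, Rubinstein, and Yannakakis, 2020; Chen, Gao, Li, Rubinstein, and Yannakakis, 2026).

The closest earlier work is on fixed points of automata networks. When the $K_i$ are equal, the problem in item 1 is that of the "positive clique" of Gadouleau, Richard, and Riis (2015, Section 4). They reduce it to a question about sets of vectors, and relate it to codes for asymmetric channels. I use their reduction. In that case an upper bound of order $K^{n-2}$ follows from the three-player case, and a lower bound of order $K^{n-3}$ follows by fixing power sums, in the manner of Varshamov (1973). I claim neither bound as new. I know of no earlier result that closes the gap between them for any $n\ge5$. The contribution of item 1 is to close it, with no logarithmic loss, and to do so for arbitrary $K_1,\dots,K_n$.

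Item 2 comes from a theorem about arbitrary interaction networks. A network with feedback vertex number $\tau$ supports at most $K^\tau$ fixed points. Gadouleau, Richard, and Fanchon (2016) prove that a monotone map can attain this bound only if the network has $\tau$ disjoint cycles. I prove that otherwise a whole factor of $K$ is lost. The proof combines a forbidden configuration, found by Aracena, Richard, and Salinas (2017) for $K=2$, with a theorem of Klazar and Marcus (2007).

Section 2 collects definitions and tools. Section 3 gives an informal account of item 1, Section 4 proves it, and Section 5 has two examples. Section 6 treats networks, and Section 7 multidimensional strategies. Section 8 is about queries.

## 2. Preliminary Definitions and Results

### 2.1. Basic definitions and notation.

Write $[K]=\{1,\dots,K\}$. Vectors are ordered coordinatewise, and $x<y$ means that $x\le y$ and $x\ne y$. Say that $x$ *exceeds* $y$ in coordinate $v$ if $x_v>y_v$, and let
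$$W(x,y)=\{v: x_v>y_v\}.$$
A *chain* is a set in which any two elements are comparable.

A real function $g$ on a lattice is *quasi-supermodular* if $g(x)\ge g(x\wedge y)$ implies $g(x\vee y)\ge g(y)$, and the same holds with both inequalities strict. A function $g(x,t)$ has the *single-crossing property* if, for $x<x'$ and $t<t'$, $g(x',t)\ge g(x,t)$ implies $g(x',t')\ge g(x,t')$, and the same holds with both inequalities strict.

### 2.2. The model.

There are $n\ge2$ players. Player $i$ has strategy space $S_i=[K_i]^{d_i}$ and payoff function $u_i:S\to\mathbf R$, where $S=\times_iS_i$. Let $D=\sum_id_i$ and $d=\max_id_i$. The constants in $O$, $\Omega$ and $\Theta$ depend only on $D$.

The game is a *GSC* if each $u_i$ is quasi-supermodular in $s_i$ and has the single-crossing property in $(s_i,s_{-i})$. It has *strict preferences* if $u_i(\cdot,s_{-i})$ is one-to-one for all $i$ and $s_{-i}$. Player $i$ then has a unique best response $\beta_i(s_{-i})$. An *equilibrium* is a fixed point of $\beta(s)=(\beta_i(s_{-i}))_i$.

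Let $M(S)$ be the largest number of equilibria of a GSC with strict preferences on $S$.

### 2.3. Auxiliary results.

**Lemma 1.** (Milgrom and Shannon, 1994) *In a GSC, each player has a smallest best response to $s_{-i}$, and it is weakly increasing in $s_{-i}$.*

Monotonicity is the only restriction on best responses.

**Lemma 2.** *Any weakly increasing functions $f_i:S_{-i}\to S_i$, $i=1,\dots,n$, are the best responses of a GSC with strict preferences.*

*Proof.* Let
$$u_i(s)=-\|s_i-f_i(s_{-i})\|^2+\sum_{l=1}^{d_i}(s_{il}-1)K_i^{-l}.$$
This function is additively separable in the coordinates of $s_i$. Its only term that involves both $s_i$ and $s_{-i}$ is $2s_i\cdot f_i(s_{-i})$, which has increasing differences. So the game is supermodular, and hence a GSC.

The squared norm is an integer, while the sum is a one-to-one function of $s_i$ with values in $[0,1)$. So preferences are strict, and the maximum is at $s_i=f_i(s_{-i})$. □

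Call a set $X\subseteq S$ *compatible* if, for all $x,y\in X$ and all $i$,
$$x_{-i}\le y_{-i}\quad\text{implies}\quad x_i\le y_i .$$
Call $X$ *separated* if $x_{-i}\le y_{-i}$ never holds for distinct $x,y\in X$. Separated sets are compatible. The next lemma translates Theorem 1 of Gadouleau, Richard, and Riis (2015) to games.

**Lemma 3.** *$M(S)$ is the largest size of a compatible subset of $S$.*

*Proof.* The equilibrium set is compatible by Lemma 1. Conversely, let $X$ be compatible. Define
$$f_i(s_{-i})=\sup\{x_i:x\in X,\ x_{-i}\le s_{-i}\},$$
where the supremum of the empty set is $\min S_i$. Then $f_i$ is weakly increasing, and compatibility gives $f_i(x_{-i})=x_i$ for $x\in X$. Now use Lemma 2. □

*Remark 4.* By Lemma 1, the strict equilibria of any GSC form a compatible set. So $M(S)$ is also the largest number of strict equilibria of a GSC on $S$ when indifferences are allowed.

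Sections 6 and 7 need one more tool. An *$r$-dimensional permutation of $[m]$* is a set $P\subseteq[m]^r$ such that, in each coordinate, every value in $[m]$ is taken by exactly one point of $P$. A set $A\subseteq[K]^r$ *contains* $P$ if there are strictly increasing maps $g_1,\dots,g_r:[m]\to[K]$ with $(g_1(p_1),\dots,g_r(p_r))\in A$ for all $p\in P$.

**Lemma 5.** (Klazar and Marcus, 2007, Theorem 3.1) *For each $r$-dimensional permutation $P$ there is a constant $C_P$ such that, for all $K$, a subset of $[K]^r$ that does not contain $P$ has at most $C_PK^{r-1}$ elements.*

The case $r=2$ is due to Marcus and Tardos (2004).

## 3. How the count works

In Sections 3–5 strategies are one-dimensional. A set $X$ is then compatible if and only if it obeys the following rule:

$(\star)$ *No point of $X$ exceeds another in exactly one coordinate.*

That is, a player who plays higher in one equilibrium than in another needs some opponent to do the same.

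Three consequences of $(\star)$ will be used repeatedly.

* (a) Distinct points of $X$ differ in at least two coordinates.
* (b) Incomparable points $x,y\in X$ differ in at least four coordinates, because $W(x,y)$ and $W(y,x)$ are disjoint and have at least two elements each.
* (c) The points of $X$ with prescribed values in some coordinates form a compatible set in the remaining coordinates.

The rest of this section is informal. Suppose that each player has $K$ strategies. With two or three players, (b) says that the equilibria form a chain, so there are $O(K)$ of them. Four players can split into two couples, each playing a coordination game. This gives the $K^2$ equilibria $(a,a,b,b)$.

Now add a fifth player. Each of her strategies leaves a four-player game, so one might hope for $K^3$ equilibria. Two facts stand in the way.

The first is that couples are essentially the only source of many equilibria with four players. At all but $O(K)$ equilibria, player 1 has a *partner*: a player with whom she can move down to another equilibrium while everybody else stays put. The partner may vary from one equilibrium to the next. With five players, it follows that player 1 has a partner at all but $O(K^2)$ equilibria.

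The second fact is that, when two of five players form a couple, the remaining three are too few to form two more. Lemma 8 turns this into a bound of $O(K^2)$ on the number of equilibria at which player 1 has a given partner.

One might expect every odd-numbered player to be wasted in the same way. But from seven players on, couples are no longer the best construction. Three linear equations suffice to enforce $(\star)$, however many players there are.

## 4. The Bound

**Theorem 6.** *Let $S=[K_1]\times\dots\times[K_n]$ with $K_1\ge\dots\ge K_n$. Put $K_i=1$ for $i>n$, and let $Q=|S|/(K_1K_3K_5)$. Then*
$$n^{-6}\,Q\le M(S)\le 12\,Q .$$

The upper bound rests on two lemmas. Neither assumes that the $K_i$ are ordered.

**Lemma 7.** *Let $X\subseteq[K_1]\times\dots\times[K_4]$ be compatible. Suppose that no two distinct points of $X$ agree in two of the coordinates $2,3,4$. Then $|X|\le2(K_2+K_3+K_4)$.*

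*Proof.* A *layer* is a set $\{x\in X:x_j=t\}$ with $j\in\{2,3,4\}$ and $t\in[K_j]$. There are at most $N=K_2+K_3+K_4$ layers, and each is a chain by (b). Let $X'$ be the set of points of $X$ that are not the least element of any layer. Let $X''$ be the set of points of $X'$ that are not the greatest element of the intersection of $X'$ with any layer. Then $|X''|\ge|X|-2N$, so it is enough to show that $X''$ is empty.

Suppose that $x\in X''$. There are $a,b,c\in X'$, all larger than $x$, with
$$a_2=x_2,\qquad b_3=x_3,\qquad c_4=x_4 .$$
By hypothesis, each of $a,b,c$ exceeds $x$ in the other two of the coordinates $2,3,4$. So $a,b,c$ are pairwise incomparable; for instance $a_2<b_2$ and $b_3<a_3$. By (b), the numbers $a_1,b_1,c_1$ are distinct. Permuting the coordinates $2,3,4$ permutes the roles of $a,b,c$, so I may assume that
$$a_1<b_1<c_1 .$$
Since $b\in X'$, there is $w\in X$ with $w<b$ and $w_4=b_4$. By hypothesis, $w_3<b_3=x_3$.

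Now apply $(\star)$ three times.

1. We have $a_3>b_3$, while $a_1<b_1$ and $a_2<b_2$. Hence $a_4>b_4$.
2. We have $w_4=b_4>x_4=c_4$, while $w_1\le b_1<c_1$ and $w_3<x_3<c_3$. Hence $w_2>c_2>x_2=a_2$.
3. We have $w_2>a_2$, while $w_3<x_3<a_3$ and $w_4=b_4<a_4$. Hence $w_1>a_1\ge x_1$.

So $w$ exceeds $x$ in coordinates $1$, $2$ and $4$, while $x_3>w_3$. Then $W(x,w)=\{3\}$, which contradicts $(\star)$. □

Given a compatible set $X$ and $j\ne1$, let $X_j$ be the set of $y\in X$ for which some $w\in X$ with $w<y$ differs from $y$ exactly in coordinates $1$ and $j$. These are the points at which $j$ is a partner of player 1.

**Lemma 8.** *Let $X\subseteq[K_1]\times\dots\times[K_5]$ be compatible, and let $j,p,q$ be distinct elements of $\{2,3,4,5\}$. Then $|X_j|\le K_j(K_p+K_q)$.*

*Proof.* Relabel so that $j=2$ and $\{p,q\}=\{4,5\}$. By (b), the values of coordinates $2$ and $5$ partition $X_2$ into at most $K_2K_5$ chains. Likewise, coordinates $2$ and $4$ partition it into at most $K_2K_4$ chains.

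Suppose that $|X_2|>K_2(K_4+K_5)$. Then some $x\in X_2$ is the greatest element of neither of its two chains. So there are $y,z\in X_2$, both larger than $x$, with
$$y_2=x_2,\quad y_5=x_5,\qquad z_2=x_2,\quad z_4=x_4 .$$
Exchanging coordinates $4$ and $5$ exchanges the roles of $y$ and $z$, so I may assume that $y_3\le z_3$. Since $y\in X_2$, there is $w\in X$ with $w<y$ that differs from $y$ exactly in coordinates $1$ and $2$.

First, $x_2=y_2>w_2$, while $x_k\le y_k=w_k$ for $k=3,4,5$. By $(\star)$, $x_1>w_1$.

Second, by (a), $y$ exceeds $x$ in at least two of the coordinates $1,3,4$. So $y$ exceeds $x$ in coordinate $3$ or $4$, and the same is true of $w$. But $w$ does not exceed $x$ in coordinates $1$, $2$ or $5$. By $(\star)$, $W(w,x)=\{3,4\}$. In particular $w_4>x_4=z_4$.

Finally,
$$w_1<x_1\le z_1,\qquad w_2<x_2=z_2,\qquad w_3=y_3\le z_3,\qquad w_5=x_5\le z_5 .$$
Thus $W(w,z)=\{4\}$, which contradicts $(\star)$. □

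*Proof of Theorem 6.* By Lemma 3, it suffices to consider compatible sets. Note that $Q=K_2K_4\prod_{i\ge6}K_i$.

**Step 1: the upper bound.** Let $X\subseteq S$ be compatible, and suppose first that $n=5$. By Lemma 8,
$$|X_2|\le K_2(K_4+K_5),\qquad |X_3|\le K_3(K_4+K_5),\qquad |X_4|\le K_4(K_3+K_5).$$
Each of these bounds is at most $2K_2K_4$.

Let $Y=X\setminus(X_2\cup X_3\cup X_4)$. Suppose that two distinct points of $Y$ agree in coordinate $5$ and in two of the coordinates $2,3,4$. By (a), they differ exactly in coordinate $1$ and one coordinate $j\in\{2,3,4\}$. By (b), they are comparable. The larger one then belongs to $X_j$, which is impossible.

So Lemma 7 applies to the points of $Y$ with any given fifth coordinate, and
$$|Y|\le2(K_2+K_3+K_4)K_5\le6K_2K_4 .$$
Adding up gives $|X|\le12K_2K_4$.

If $n<5$, add players with one strategy each. If $n>5$, apply the five-player bound, by (c), to each of the $K_6\cdots K_n$ values of the last $n-5$ coordinates.

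**Step 2: a separated set.** Let $n\ge5$ and $k=K_5$. Let $B$ be the set of integer vectors $v$ with $0\le v_j<\min\{K_j,k\}$ for $j=1,\dots,n$. Then $|B|=k^5\prod_{i\ge6}K_i$. On $B$, the three sums
$$\sum_jv_j,\qquad\sum_j(j-1)v_j,\qquad\sum_j(j-1)^2v_j$$
take at most $nk$, $n^2k/2$ and $n^3k/3$ values, respectively. So all three are constant on some $A\subseteq B$ with
$$|A|\ge 6n^{-6}k^2\prod_{i\ge6}K_i .$$

Suppose that $v,v'\in A$ and $v_{-i}\le v'_{-i}$. Since $(j-i)^2$ is a polynomial of degree two in $j-1$,
$$\sum_j(j-i)^2(v'_j-v_j)=0 .$$
Every term is non-negative, so $v_{-i}=v'_{-i}$. The first sum then gives $v_i=v'_i$. Thus $A$ is separated: $|W(v,v')|\ge2$ for all distinct $v,v'\in A$.

**Step 3: the lower bound.** If $n\le4$, add players with one strategy until there are four. The profiles $(a,a,b,b)$, with $a\in[K_2]$ and $b\in[K_4]$, form a compatible set of size $Q$.

If $n\ge5$, let $p=\lfloor K_2/k\rfloor$ and $q=\lfloor K_4/k\rfloor$. For $v\in A$, $a\in[p]$ and $b\in[q]$, consider the profile
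$$x=(pv_1+a,\ pv_2+a,\ qv_3+b,\ qv_4+b,\ v_5+1,\ \dots,\ v_n+1).$$
These profiles are distinct. They lie in $S$ because $pk\le K_2\le K_1$ and $qk\le K_4\le K_3$.

Let $x$ and $x'$ come from $(v,a,b)$ and $(v',a',b')$. If $v\ne v'$, then $W(x,x')$ contains $W(v,v')$, and so it has at least two elements. If $v=v'$, then $W(x,x')$ is one of $\emptyset$, $\{1,2\}$, $\{3,4\}$ and $\{1,2,3,4\}$. So the profiles form a compatible set. Its size is
$$pq\,|A|\ \ge\ \frac{K_2K_4}{4k^2}\cdot6n^{-6}k^2\prod_{i\ge6}K_i\ \ge\ n^{-6}Q .\qquad\square$$

## 5. Examples

In both examples every player has $K$ strategies.

### 5.1. Example 1.

Linear-quadratic payoffs already attain the order in Theorem 6. Let $n\ge5$, and let $X=A+(1,\dots,1)$, with $A$ as in Step 2. For each $i$, the sum $\sum_j(2(j-i)^2-1)x_j$ has a constant integer value $c_i$ on $X$. The coefficient of $x_i$ in this sum is $-1$, and all other coefficients are positive. Let
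$$u_i(s)=-\Big(s_i-\sum_{j\ne i}\big(2(j-i)^2-1\big)s_j+c_i-\tfrac14\Big)^2 .$$
This is a GSC. The expression inside the square is an integer minus $1/4$, so preferences are strict. On $X$ that integer is zero, so every point of $X$ is an equilibrium. The game thus has at least $6n^{-6}K^{n-3}$ equilibria.

### 5.2. Example 2.

The constant $12$ cannot be replaced by any number below $3/2$. Let $K$ be odd. With three players, start at $(1,1,1)$ and add $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$ in rotation until $(K,K,K)$ is reached. The result is a chain of $(3K-1)/2$ profiles, any two of which differ in at least two coordinates. So it is compatible (compare Gadouleau, Richard, and Riis, 2015, Section 4). Adding a couple that plays a separate coordination game gives five players and $K(3K-1)/2$ equilibria.

I do not know the best constant, or the true dependence of $M(S)/Q$ on $n$.

## 6. Games on a network

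Let $G$ be a directed graph on a finite set $V$. A *monotone map on $G$* is a weakly increasing $f:[K]^V\to[K]^V$ in which $f_v$ depends only on the coordinates $u$ with an arc from $u$ to $v$. The best-response function of a GSC with strict preferences, played on the network $G$, is an example.

Let $\tau$ be the smallest size of a set of vertices that meets every directed cycle. Let $\nu$ be the largest number of vertex-disjoint directed cycles, so $\nu\le\tau$. Two opposite arcs count as a cycle.

It is well known that the largest number of fixed points of a monotone map on $G$ lies between $K^\nu$ and $K^\tau$. For the lower bound, take $\nu$ disjoint cycles, let each of their vertices copy its predecessor, and make the other coordinates constant. The upper bound is recovered in the proof below. So the maximum is $K^\tau$ when $\nu=\tau$. In every other case the exponent falls by at least one.

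**Theorem 9.** *If $\nu<\tau$, then every monotone map on $G$ has at most $CK^{\tau-1}$ fixed points, where $C$ depends only on $\nu$.*

Steps 1 and 2 of the proof carry Lemmas 2 and 4 of Aracena, Richard, and Salinas (2017) from $K=2$ to arbitrary $K$. In Step 3, the idea of forcing a subposet by means of a permutation is that of Methuku and Pálvölgyi (2017).

*Proof.* **Step 1.** Let $x$ and $y$ be fixed points of $f$. If $v\in W(x,y)$, then $f_v(x)>f_v(y)$, so some in-neighbor of $v$ belongs to $W(x,y)$. Hence $W(x,y)$ is either empty or contains a cycle.

Let $I$ be a set of $\tau$ vertices that meets every cycle. If $x_I\le y_I$, then $W(x,y)$ misses $I$, and so it is empty. Thus $x_I\le y_I$ implies $x\le y$. In particular, a fixed point is determined by its restriction to $I$.

**Step 2.** Let $r=\nu+1$. I claim that there are no fixed points $x^1,\dots,x^r,y^1,\dots,y^r$ such that
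$$x^p\le y^q\quad\text{if and only if}\quad p\ne q.\tag{1}$$
Otherwise each set $W(x^p,y^p)$ would contain a cycle, by Step 1. These sets are pairwise disjoint, because a vertex $v$ in the $p$-th and the $q$-th would satisfy
$$x^p_v>y^p_v\ge x^q_v>y^q_v\ge x^p_v .$$
So $G$ would have $\nu+1$ disjoint cycles.

**Step 3.** Since $\nu<\tau$, the graph has a cycle, and $2\le r\le\tau$. Define an $r$-dimensional permutation $P=\{a^1,\dots,a^r,b^1,\dots,b^r\}$ of $[2r]$ as follows. In coordinate $l$:

* the points $a^p$ with $p\ne l$ take the values $1,\dots,r-1$, in any order;
* $b^l$ takes the value $r$, and $a^l$ takes the value $r+1$;
* the points $b^q$ with $q\ne l$ take the values $r+2,\dots,2r$, in any order.

Then $a^p\le b^q$ if and only if $p\ne q$.

Choose $J\subseteq I$ with $|J|=r$, and prescribe the values of the coordinates in $I\setminus J$. Let $A\subseteq[K]^J$ consist of the restrictions to $J$ of the fixed points with those values. If $A$ contained $P$, Step 1 would give fixed points that satisfy (1). So $|A|\le C_PK^{r-1}$ by Lemma 5. Summing over the $K^{\tau-r}$ prescriptions proves the theorem. □

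Theorem 9 determines the order of the maximum on every network with $\tau=\nu+1$. For instance, seat $2m+1\ge3$ players on a circle, and let each respond to her two neighbors. Then $\nu=m$ and $\tau=m+1$, so the maximum is of order $K^m$. Without complementarities there can be $K^{m+1/2}$ strict equilibria when $K$ is a square: each player names a number in $[\sqrt K]$ for each of her two links, and wants to match her neighbor on that link.

## 7. Multidimensional strategies

**Theorem 10.** *Let $S_i=[K]^{d_i}$ for all $i$, and suppose that $d\ge2$.*

1. *If $D\le2d$, then $M(S)=K^{D-d}$.*
2. *If $D>2d$, then $M(S)=\Theta(K^{D-d-1})$.*

*Proof.* **Upper bounds.** Let $G$ have the $D$ coordinates as its vertices, with arcs in both directions between any two coordinates of different players. By Lemma 1, $\beta$ is a monotone map on $G$.

A set of vertices contains no cycle if and only if all its vertices belong to one player. So $\tau=D-d$, and $M(S)\le K^{D-d}$. Every cycle has at least two vertices, so $\nu\le D/2$. If $D>2d$, then $D/2<D-d$, and Theorem 9 gives $M(S)=O(K^{D-d-1})$.

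**Lower bound when $D\le2d$.** Say that $d_1=d$. Match the $D-d$ coordinates of the other players to distinct coordinates of player 1. Consider the $K^{D-d}$ profiles in which matched coordinates are equal and unmatched coordinates equal $1$. On this set, each coordinate of each player is either constant or a copy of a coordinate of an opponent. So the set is compatible.

**Lower bound when $D>2d$.** Give coordinate $l$ of player $j$ the label $t_{jl}=2j$ if $l=1$, and $t_{jl}=2j+1$ if $l\ge2$. Consider the $d+1$ sums
$$\sum_{j,l}t_{jl}^{\,h}\,s_{jl}\quad(h=0,1,2),\qquad\qquad\sum_{j:\,d_j\ge l}s_{jl}\quad(3\le l\le d).$$
Each takes $O(K)$ values on $S$. So they are all constant on some set $X$ of size $\Omega(K^{D-d-1})$. I shall show that $X$ is separated.

Let $x,y\in X$ with $x_{-i}\le y_{-i}$, and put $z=y-x$. The first three sums give
$$\sum_{j,l}(t_{jl}-2i)(t_{jl}-2i-1)\,z_{jl}=0 .$$
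The coefficient of $z_{jl}$ is zero if $j=i$, and positive otherwise. Since $z_{-i}\ge0$, it follows that $z_{-i}=0$. The last $d-2$ sums now give $z_{il}=0$ for $l\ge3$. The sums with $h=0$ and $h=1$ give
$$z_{i1}+z_{i2}=0,\qquad 2i\,z_{i1}+(2i+1)z_{i2}=0,$$
where $z_{i2}$ is read as zero if $d_i=1$. Hence $z=0$. □

I have not determined the order of $M(S)$ when strategies are multidimensional and the $K_i$ differ.

## 8. How many best responses are needed to find all equilibria?

Suppose that $S$ is known, but the game is not. A *query* names a profile $z$ and returns $\beta(z)$. The algorithm below maintains a set of candidate equilibria. As long as this set is much larger than $M(S)$, it contains many incompatible pairs, and a well-chosen query rules out many candidates whatever the answer is.

A *test* is a pair $t=(z,v)$, where $z\in S$ and $v$ is one of the $D$ coordinates. If $v$ belongs to player $i$, let
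$$U_t=\{x\in S:x_{-i}\le z_{-i},\ x_v>z_v\},\qquad L_t=\{y\in S:y_{-i}\ge z_{-i},\ y_v\le z_v\}.$$
Write $\beta(z)_v$ for coordinate $v$ of $\beta(z)$.

**Algorithm 1.** *Start with $\mathcal C=S$. While $|\mathcal C|\ge2M(S)$, do steps 1 and 2:*

1. *Choose a test $t=(z,v)$ that maximizes $\min\{|\mathcal C\cap U_t|,|\mathcal C\cap L_t|\}$, and query $z$.*
2. *If $\beta(z)_v\le z_v$, remove $U_t$ from $\mathcal C$. Otherwise remove $L_t$.*

*Then query each remaining element of $\mathcal C$, and report those that are fixed by $\beta$.*

**Theorem 11.** *Let $K=\max_iK_i\ge2$.*

1. *Algorithm 1 finds all equilibria of any GSC with strict preferences on $S$, using $O(M(S)\log^{D+1}K)$ queries.*
2. *Suppose that all $K_i$ equal $K$, and that either $d=1$ and $n\ge5$, or $d\ge2$ and $D>2d$. Suppose that a randomized algorithm finds the equilibrium set of every GSC with strict preferences on $S$ with probability at least $2/3$. Then on some such game it makes $\Omega(M(S))$ queries in expectation.*

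*Proof.* **Part 1.** Write $M=M(S)$. Suppose that $x\in U_t$ is an equilibrium. Then Lemma 1 gives $z_v<x_v=\beta(x)_v\le\beta(z)_v$. Similarly, if $y\in L_t$ is an equilibrium, then $z_v\ge y_v=\beta(y)_v\ge\beta(z)_v$. So step 2 never removes an equilibrium, and the output is correct.

To count the queries I use the standard divide-and-conquer decomposition of dominance relations (Bentley, 1980). Arrange the values of each coordinate in a binary search tree with at most $H=\lfloor\log_2K\rfloor+1$ levels. Count a node as its own ancestor. The lowest common ancestor of two values lies weakly between them.

Say that $z$ *serves* $x$ if, for every coordinate $w$, $z_w$ is an ancestor of $x_w$ or (when $x_w\ge2$) of $x_w-1$. Each $x$ is served by at most $(2H)^D$ profiles. For $t=(z,v)$, let $a_t$ and $b_t$ be the numbers of points served by $z$ in $\mathcal C\cap U_t$ and in $\mathcal C\cap L_t$. Since $U_t$ and $L_t$ are disjoint,
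$$\sum_t(a_t+b_t)\le R\,|\mathcal C|,\qquad\text{where }R=D(2H)^D.\tag{2}$$

Join two points of $\mathcal C$ by an edge if they form an incompatible pair. The ends of an edge can be named $x$ and $y$ so that $x_{-i}\le y_{-i}$ and $x_v>y_v$, for some player $i$ and some coordinate $v$ of hers. Define $z$ as follows:

* for a coordinate $w$ of an opponent of $i$, $z_w$ is the lowest common ancestor of $x_w$ and $y_w$;
* $z_v$ is the lowest common ancestor of $y_v$ and $x_v-1$;
* every other coordinate of $z_i$ is the root of its tree.

Then $z$ serves both $x$ and $y$. For $t=(z,v)$ we have $x\in U_t$ and $y\in L_t$. So the graph has at most $\sum_ta_tb_t$ edges.

By Lemma 3, the graph has no independent set of size greater than $M$. By Turán's theorem it has at least $|\mathcal C|(|\mathcal C|/M-1)/2$ edges. When $|\mathcal C|\ge2M$, this number is at least $|\mathcal C|^2/(4M)$. Since $ab\le(a+b)\min\{a,b\}$, inequality (2) gives
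$$\frac{|\mathcal C|^2}{4M}\le\sum_ta_tb_t\le R\,|\mathcal C|\,\max_t\min\{a_t,b_t\}.$$
Each iteration therefore removes at least a fraction $1/(4MR)$ of $\mathcal C$. So there are at most $\lceil4MR\ln|S|\rceil$ iterations, followed by fewer than $2M$ further queries. As $\ln|S|\le D\ln K$, this proves part 1.

**Part 2.** In both cases there is a separated set $X\subseteq S$ with $|X|=\Omega(M(S))$. This follows from Theorem 6 and Step 2 of its proof, or from Theorem 10 and its proof.

For each $i$, the points $x_{-i}$ with $x\in X$ are distinct and pairwise incomparable. Let $f_i(x_{-i})=x_i$ at these points. Let $f_i=\max S_i$ at every point that is larger than one of them, and $f_i=\min S_i$ at all remaining points. Then $f_i$ is weakly increasing, and it remains so if its values at the points $x_{-i}$ are changed arbitrarily.

By Lemma 2, there is a game $\Gamma$ with best responses $f_1,\dots,f_n$. For each $x\in X$, there is also a game $\Gamma^x$ whose best responses differ from these only in that $f_1(x_{-1})\ne x_1$. The profile $x$ is an equilibrium of $\Gamma$, but not of $\Gamma^x$.

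The two games answer a query $z$ differently only if $z_{-1}=x_{-1}$. So the algorithm, when run on $\Gamma$, must make such a query with probability at least $1/3$. A query satisfies $z_{-1}=x_{-1}$ for at most one $x\in X$. Hence the expected number of queries on $\Gamma$ is at least $|X|/3$. □

With $n\ge5$ players and $K$ one-dimensional strategies each, the benchmark algorithm in Echenique (2007) computes at least $K^{n-1}$ best responses. Theorems 6 and 11 show that the optimal number is $K^{n-3}$, up to logarithmic factors. Algorithm 1 stores a subset of $S$ and searches over all tests, so it saves queries but not bookkeeping. I do not know whether its running time can be brought close to its number of queries.

## References

Aracena, J., A. Richard, and L. Salinas (2017): "Number of Fixed Points and Disjoint Cycles in Monotone Boolean Networks," *SIAM Journal on Discrete Mathematics*, 31(3), 1702–1725. Numbering as in arXiv:1602.03109.

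Bentley, J. L. (1980): "Multidimensional Divide-and-Conquer," *Communications of the ACM*, 23(4), 214–229.

Chen, X., R. Gao, Y. Li, A. Rubinstein, and M. Yannakakis (2026): "Tarski Fixed Points in Quasi-FPT Queries," arXiv:2610.07055.

Echenique, F. (2003): "The Equilibrium Set of Two-Player Games with Complementarities Is a Sublattice," *Economic Theory*, 22(4), 903–905.

——— (2007): "Finding All Equilibria in Games of Strategic Complements," *Journal of Economic Theory*, 135(1), 514–532. I refer to the version of March 15, 2004.

Etessami, K., C. Papadimitriou, A. Rubinstein, and M. Yannakakis (2020): "Tarski's Theorem, Supermodular Games, and the Complexity of Equilibria," in *Innovations in Theoretical Computer Science*; arXiv:1909.03210.

Gadouleau, M., A. Richard, and E. Fanchon (2016): "Reduction and Fixed Points of Boolean Networks and Linear Network Coding Solvability," *IEEE Transactions on Information Theory*, 62(5), 2504–2519.

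Gadouleau, M., A. Richard, and S. Riis (2015): "Fixed Points of Boolean Networks, Guessing Graphs, and Coding Theory," *SIAM Journal on Discrete Mathematics*, 29(4), 2312–2335. Numbering as in arXiv:1409.6144.

Ickstadt, C., T. Theobald, and B. von Stengel (2026): "Equilibrium Numbers in Non-Square Bimatrix Games," arXiv:2609.24878.

Klazar, M., and A. Marcus (2007): "Extensions of the Linear Bound in the Füredi–Hajnal Conjecture," *Advances in Applied Mathematics*, 38(2), 258–266. Numbering as in arXiv:math/0507164.

Marcus, A., and G. Tardos (2004): "Excluded Permutation Matrices and the Stanley–Wilf Conjecture," *Journal of Combinatorial Theory, Series A*, 107(1), 153–160.

McLennan, A. (1997): "The Maximal Generic Number of Pure Nash Equilibria," *Journal of Economic Theory*, 72(2), 408–410.

Methuku, A., and D. Pálvölgyi (2017): "Forbidden Hypermatrices Imply General Bounds on Induced Forbidden Subposet Problems," *Combinatorics, Probability and Computing*, 26(4), 593–602.

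Milgrom, P., and C. Shannon (1994): "Monotone Comparative Statics," *Econometrica*, 62(1), 157–180.

Topkis, D. M. (1979): "Equilibrium Points in Nonzero-Sum n-Person Submodular Games," *SIAM Journal on Control and Optimization*, 17(6), 773–787.

Varshamov, R. R. (1973): "A Class of Codes for Asymmetric Channels and a Problem from the Additive Theory of Numbers," *IEEE Transactions on Information Theory*, 19(1), 92–95.

Vives, X. (1990): "Nash Equilibrium with Strategic Complementarities," *Journal of Mathematical Economics*, 19(3), 305–321.

von Stengel, B. (1999): "New Maximal Numbers of Equilibria in Bimatrix Games," *Discrete and Computational Geometry*, 21(4), 557–568.

Zhou, L. (1994): "The Set of Nash Equilibria of a Supermodular Game Is a Complete Lattice," *Games and Economic Behavior*, 7(2), 295–300.
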